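# Constant-Factor Undervoltage Control on Planar and Minor-Free Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low voltages are corrected by switching discrete reactive power devices, each of which affects many buses. General covering algorithms solve the linearized selection problem within a factor that grows logarithmically with the network. We show that this growth disappears on planar networks, and on all networks that exclude a fixed minor. For the reactive power flow with fixed phase angles and an M-matrix Jacobian, we give a randomized algorithm that meets every lower voltage limit exactly whenever this is possible. Its expected switching cost plus undervoltage penalty is at most $r^{O(1)}\kappa$ times the optimum on every network with no $K_r$ minor. Here $\kappa=1$ in the linearized model. In the nonlinear model, $\kappa$ is an explicit function of the stability margin and the range of voltages that the devices can produce. Without an excluded minor, a logarithmic factor is unavoidable unless NP $\subseteq$ BPP. With hard upper limits, even feasibility is NP-hard.**

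***Index Terms*—Voltage control, approximation algorithms, graph minors, covering integer programs.**

## I. Introduction

After a load increase or a contingency, an operator must decide which capacitor and reactor banks to switch. A bank can support distant buses, and one bus may need small contributions from many banks. The decision therefore does not split into independent local problems.

Liu, Clark, Lee, Bushnell, Kirschen, and Poovendran [1] asked for a scalable method that makes this decision with a provable guarantee. They minimize a cost $f$ made up of switching costs and voltage penalties. For a linearized model, they prove that local search attains about one third of the optimum of $U-f$, where $U$ is an upper bound on the cost. This permits a cost as large as $2U/3$, however cheap the best action is, and it does not ensure that any voltage is restored.

A guarantee on $f$ itself requires more structure. We find it in the relation between voltage sensitivities and the network graph. Normalized sensitivities are absorption probabilities of a random walk on that graph. We show that if they realize too many patterns, then the walks trace out a large complete minor. Our contributions are as follows.

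- We approximate switching cost plus undervoltage penalty within a factor $r^{O(1)}\kappa$ on $K_r$-minor-free networks, with no violation of hard lower limits (Theorem 1). Bank sizes, costs, and the limits at different buses may vary arbitrarily. No decomposition into weakly coupled areas is assumed.
- The guarantee covers the nonlinear fixed-angle power flow under a stability assumption at a prescribed voltage floor. The uncontrolled system need not have an operating point.
- We prove that sensitivity matrices of minor-free networks have bounded shattering dimension at every multiplicative scale (Theorem 2). This gives a rounding procedure that serves all buses and all deficits simultaneously (Theorem 3).
- We prove a converse. Unless NP $\subseteq$ BPP, a minor-closed class of networks admits a constant factor for bounded $\kappa$ exactly when it is not the class of all graphs (Corollary 2).

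The constants in our analysis are very large. The results determine how the achievable guarantee scales with the network, and we make no claim about numerical performance.

Section II discusses earlier work, and Section III gives the model. Section IV states the results and algorithms. Section V treats the hard cases, and Section VI concludes. The main proofs are in the appendix.

## II. Related Work

The hierarchical controller of [2] enumerates switching actions within sensitivity-based areas. The method of [1] replaces this enumeration by submodular local search. It allows sensitivities of either sign and two-sided penalties, so its model is broader than ours in those respects. Relaxation and rounding methods for the full AC equations [3], [4] are supported by numerical evidence. An approximation scheme is known for discrete demands on radial networks of fixed size [5]. The decoupled reactive power flow and its M-matrix structure are studied in [6].

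Linearized undervoltage correction is a covering integer program. Knapsack-cover inequalities [7] give an $O(\log n)$ approximation for such programs with $n$ constraints [8]. To our knowledge, this was the best multiplicative guarantee with exact limits on meshed networks, including planar ones.

The closest combinatorial results concern shortest-path balls. Their VC dimension is bounded in minor-free graphs [9]. Constant-factor bounds are known for unweighted covering in minor-free graphs [10] and for weighted metric domination in planar graphs [11]. In those problems a device either covers a vertex or does not. Here the contributions are real numbers that add up over devices and over all paths.

Our rounding uses the halving and forcing scheme of quasi-uniform sampling [12], [13] and its multicover version [14]. We also use Clarkson–Shor sampling [15] and a counting lemma for partial concept classes [16]. Lemma 3 is an electrical analogue of the minor constructions in [9], [10]. The potential estimate in Lemma 2 is in the spirit of [17]. The main new step is Theorem 2.

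## III. System Model and Preliminaries

### A. Power System Model

Let $G$ be the graph formed by the $n$ PQ buses and the lines between them. Generator buses have fixed voltages. They are not vertices of $G$, so their connections are unrestricted.

Let $\Omega$ be a set of $m$ available actions, called *banks*. Bank $j$ costs $c_j>0$ and adds susceptance $C_j>0$ at bus $b(j)$, by connecting a capacitor or disconnecting a reactor. For $S\subseteq\Omega$, let $c(S)$ be the total cost and $C(S)$ the diagonal matrix of added susceptances. Write $c_{\min}=\min_jc_j$.

We hold the phase angles fixed. Dividing the reactive power balance at bus $i$ by $V_i$ gives
$$
(BV)_i+\frac{Q_i}{V_i}=E_i+(C(S)V)_i. \tag{1}
$$
Here $Q_i\ge0$ is the reactive demand and $E_i$ collects the generator terms. The off-diagonal entries $B_{il}=g_{il}\sin(\theta_i-\theta_l)-b_{il}\cos(\theta_i-\theta_l)$ vanish outside $G$. They are nonpositive for mainly inductive lines with moderate angle differences. The matrix $B$ need not be symmetric.

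Fix a voltage floor $\underline V>0$ below which operation is forbidden. Extend the load term below the floor by its tangent:
$$
\ell_i(v)=\begin{cases}Q_i/v,&v\ge\underline V_i,\\ Q_i(2\underline V_i-v)/\underline V_i^2,&v<\underline V_i.\end{cases}
$$
Let $V(S)$ denote the solution of
$$
\Phi_S(V):=BV+\ell(V)-C(S)V-E=0. \tag{2}
$$

**Assumption 1.** *(i) The matrix $M=B-C(\Omega)-\operatorname{diag}(Q_i/\underline V_i^2)$ is a nonsingular M-matrix. (ii) $V(\emptyset)>0$.*

Part (i) says that the floor lies on the stable side of the voltage collapse point. It makes $V(S)$ well defined, by Lemma 2. Equation (1) has a solution $V\ge\underline V$ exactly when $V(S)\ge\underline V$, and that solution is then $V(S)$. Thus the extension changes no admissible operating point.

With $\alpha_i=Q_i/\underline V_i^3$, define
$$
\beta=\|M^{-1}\alpha\|_\infty,\qquad
\eta=\|V(\Omega)-V(\emptyset)\|_\infty,\qquad
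\gamma=\max_i\frac{V_i(\Omega)}{V_i(\emptyset)},
$$
$$
\kappa=2\gamma(1+2\beta\eta)^2. \tag{3}
$$
The number $\beta$ measures the worst-bus sensitivity to load, while $\eta$ and $\gamma$ measure the range of the installed compensation.

For example, take one bus with $B=E=1$, $Q=C(\Omega)=0.3$, and $\underline V=0.9$. Equation (1) has no solution before control, yet Assumption 1 holds and $\kappa<18$.

### B. Background on M-Matrices, Minors, and Shattering

A *nonsingular M-matrix* $J$ has nonpositive off-diagonal entries and a nonnegative inverse. We use the following standard facts [18].

- The diagonal of $J$ is positive, and $(J^{-1})_{il}>0$ exactly when the directed graph of $J$ has a path from $i$ to $l$.
- Adding a nonnegative diagonal matrix gives a nonsingular M-matrix whose inverse is entrywise no larger.
- Principal submatrices are nonsingular M-matrices. Consequently, if $v\ge0$ on an index set and $Jv\ge0$ outside it, then $v\ge0$. This is the *domination principle*.

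**Definition 1.** *A* sensitivity matrix on $G$ *is a matrix $a_{ij}=(J^{-1})_{i,b(j)}q_j$, where $q_j>0$ and $J$ is a nonsingular M-matrix whose off-diagonal entries vanish outside $G$.*

The *linearized model* is $V_i(S)=V_i^0+\sum_{j\in S}a_{ij}$, for any sensitivity matrix $a$. For this model we set $\kappa=1$.

A *minor* of a graph is obtained by deletions and edge contractions. Let $r\ge4$. Planar graphs have no $K_5$ minor, and graphs of treewidth $w$ have no $K_{w+2}$ minor. The absence of a $K_r$ minor is preserved by adding a pendant vertex, or a vertex adjacent to just the two ends of an edge.

By [19], there is an integer $\Delta=O(r^3)$ such that every graph with no $K_{r(r-1)}$ minor has at most $\Delta$ times as many edges as vertices. We fix this $\Delta\ge1$.

**Definition 2.** *For $\lambda>1$, a set $X\subseteq\Omega$ is* $\lambda$-shattered *by $a$ if, for every $T\subseteq X$, there are a bus $i$ and a number $t>0$ such that $a_{ij}\ge t$ on $T$ and $a_{ij}\le t/\lambda$ on $X\setminus T$. Let $d(\lambda)$ be the largest size of such a set.*

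**Lemma 1** ([16]). *For every $X\subseteq\Omega$, there is a list of at most $\exp\big(2d(\lambda)\log^2(|X|+1)\big)$ sets with the following property. For every bus $i$ and every $t>0$, some listed set $A$ satisfies*
$$
\{j\in X:a_{ij}\ge t\}\subseteq A\subseteq\{j\in X:a_{ij}>t/\lambda\}.
$$

## IV. Voltage Control Framework

### A. Problem Formulation

We are given a finite list of *requirements*. Requirement $\rho$ consists of a bus $i(\rho)$, a threshold $v_\rho$, and a penalty $\pi_\rho\in(0,\infty]$. The cost of an action is
$$
f(S)=c(S)+\sum_{\rho:\ V_{i(\rho)}(S)<v_\rho}\pi_\rho. \tag{4}
$$
An infinite penalty represents a hard lower limit. In the nonlinear model, the list includes the hard limits $V_i\ge\underline V_i$.

Let $\mathrm{OPT}=\min_Sf(S)$. Voltages increase with $S$, so $\mathrm{OPT}$ is finite exactly when $f(\Omega)$ is finite.

**Theorem 1.** *There is an absolute constant $L$ with the following property. Suppose that $G$ has no $K_r$ minor, where $r\ge4$ is given, and that $\mathrm{OPT}<\infty$. In the linearized model, and in the nonlinear model under Assumption 1, Algorithm 2 returns a set $S$ that always meets every hard limit and satisfies*
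$$
\mathbb E f(S)\le r^L\kappa\cdot\mathrm{OPT}.
$$
*In the linearized model with rational data, it runs in polynomial time. In the nonlinear model, the number of real arithmetic operations and exact solutions of (2) is polynomial in $n$, $m$, the number of requirements, and $\log(f(\Omega)/c_{\min})$.*

The theorem extends to continuous penalties, such as the undervoltage branch of the quartic penalty in [1].

**Corollary 1.** *In the setting of Theorem 1:*

*(a) One may add penalties $h_i(V_i)\ge0$ that are continuous, nonincreasing, zero for large voltages, and have computable level sets. The ratio increases by a factor of at most three.*

*(b) One may also add nonnegative, nondecreasing overvoltage penalties, provided that switching bank $j$ never raises their sum by more than $\xi c_j$. The ratio increases by a further factor of at most $1+\xi$.*

### B. Structure of the Sensitivities

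The first step compares the nonlinear response with a linear one. For $F\subseteq\Omega$, define
$$
J_F=B-C(F)+\operatorname{diag}\big(\ell_i'(V_i(F))\big),\qquad
a^F_{ij}=(J_F^{-1})_{i,b(j)}\,C_jV_{b(j)}(\Omega).
$$
In the linearized model, put $a^F=a$.

**Lemma 2.** *Under Assumption 1(i), equation (2) has a unique solution for every $S$. Under the full assumption, $V(S)$ is nondecreasing in $S$, each $a^F$ is a sensitivity matrix on $G$, and for disjoint $F,Z$ and every bus $i$,*
$$
\frac1\kappa\sum_{j\in Z}a^F_{ij}\le V_i(F\cup Z)-V_i(F)\le\sum_{j\in Z}a^F_{ij}. \tag{5}
$$

The error in (5) is relative, even at buses far from $Z$. This is what allows exact limits.

Next we use the topology. Call a pair $\{j,l\}\subseteq X$ *dominant in $X$* if some bus $i$ satisfies
$$
\min(a_{ij},a_{il})>\sum_{j'\in X\setminus\{j,l\}}a_{ij'}.
$$

**Lemma 3.** *For a sensitivity matrix on a $K_r$-minor-free graph, every $X\subseteq\Omega$ has at most $\Delta|X|$ dominant pairs.*

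Lemma 3 controls patterns in which some sensitivities greatly exceed the others. Our rounding has many stages and cannot lose a constant factor in each. It therefore needs control of small differences as well.

**Theorem 2.** *There is an absolute constant $L_1$ such that every sensitivity matrix on a $K_r$-minor-free graph satisfies*
$$
d(1+\delta)\le(L_1\Delta/\delta)^7\qquad(0<\delta\le1).
$$

The proof starts random walks at buses with different sensitivity patterns. It shows that these walks stay in disjoint regions with noticeable probability, even when the patterns differ only slightly. Each region touches many connected sets controlled by single banks. Contracting all these sets produces a minor with too many edges.

### C. Rounding Algorithm

Let $k_0$ be the least power of two that is at least $(L_2\Delta)^{40}$, where $L_2$ is a sufficiently large absolute constant.

For a set $Y$ of banks, a bus $i$, and a positive entry $\tau$ of row $i$, put
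$$
R(i,\tau)=\{j\in Y:a_{ij}\ge\tau\}.
$$
Call $(i,\tau)$ *$N$-shallow* if
$$
|R(i,\tau)|=N\quad\text{and}\quad\sum_{j\in Y}\min(a_{ij}/\tau,1)\le N^2.
$$
Let $H_N$ be the graph on $Y$ in which two banks are adjacent if they lie in the set $R(i,\tau)$ of a common $N$-shallow pair. The *$N$-order* lists $Y$ by repeatedly removing a vertex of minimum degree from $H_N$.

**Algorithm 1** (rounding). The input is a sensitivity matrix $a$, a set $X\subseteq\Omega$, and weights $x\in[0,1/k_0]^X$.

1. Round each positive weight up to the nearest power of two.
2. While the smallest positive weight is $1/k$ with $k>k_0$:
   - Let $Y$ be the set of banks of weight $1/k$, and put $\delta=k^{-1/40}$. Compute the $N$-orders for $\sqrt k\le N\le|Y|$.
   - Toss an independent fair coin for each bank in $Y$. Give it weight $2/k$ on heads and $0$ on tails.
   - For every $N$-shallow pair $(i,\tau)$ with $N\ge\sqrt k$, count the heads in $R^+(i,\tau)=\{j\in Y:a_{ij}>\tau/(1+\delta)\}$. If there are fewer than $(\frac12-\delta)N$, *force* the first $\lceil N/k\rceil$ members of $R(i,\tau)$ in the $N$-order to weight $1$.
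3. Return the set $Z$ of banks with positive weight.

**Theorem 3.** *Let $a$ be a sensitivity matrix on a $K_r$-minor-free graph. Algorithm 1 satisfies $\Pr(j\in Z)\le4k_0x_j$ for every $j\in X$. Moreover, in every outcome, for every bus $i$ and every $t>0$,*
$$
\sum_{j\in X}x_j\min(a_{ij},t)\ge2t\quad\Longrightarrow\quad\sum_{j\in Z}a_{ij}\ge t. \tag{6}
$$

### D. Selection with Adaptive Linearization

The selection algorithm switches the banks with large fractional values, linearizes at the resulting operating point, and rounds the remaining banks. Updating the operating point is also the idea behind the adaptive algorithm of [1]. Here each update supplies a valid knapsack-cover inequality, used as in [7].

For $F\subseteq\Omega$, let $e^F_\rho=v_\rho-V_{i(\rho)}(F)$ be the remaining deficit. When it is positive, define
$$
\operatorname{cov}^F_\rho(x)=\sum_{j\notin F}x_j\min\big(a^F_{i(\rho),j}/e^F_\rho,\,1\big).
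$$
For a budget $T$, define the convex function
$$
\phi_F(x)=\sum_jc_jx_j+\sum_{\rho:\ e^F_\rho>0}\min(\pi_\rho,5T)\big(1-\operatorname{cov}^F_\rho(x)\big)_+.
$$
Put $\zeta=c_{\min}/(2c(\Omega))$ and $F(x)=\{j:x_j\ge1/(4\kappa k_0)\}$.

**Algorithm 2** (selection).

1. Record $\emptyset$ and $\Omega$ as candidates.
2. For $T=c_{\min},2c_{\min},4c_{\min},\dots$, ending with the first value at least $f(\Omega)$:
   - Run $O(m^2\log(m/\zeta))$ steps of the ellipsoid method on $[\zeta,2]^\Omega$. At a center $x$ in this box, stop and accept if $\phi_{F(x)}(x)\le2T$. Otherwise cut with a subgradient of $\phi_{F(x)}$. At a center outside the box, cut with a violated box constraint.
   - If $x$ is accepted, put $F=F(x)$. Apply Algorithm 1 to $a^F$ and the weights $4\kappa x_j$ for $j\notin F$. Record $F\cup Z$.
3. Return the candidate of least cost.

## V. Hard Cases: General Topologies and Upper Limits

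Sparsity cannot replace the excluded minor, and hard upper limits cannot be added to Theorem 1.

**Theorem 4.** *The following statements hold in both models.*

*(a) For some absolute $\epsilon_0>0$, it is NP-hard to approximate (4) within $\epsilon_0\log n$. This holds with unit costs, only hard limits, a symmetric network matrix, $\kappa\le4$, and $G$ of maximum degree three.*

*(b) If the input may also specify hard upper limits, deciding feasibility is NP-hard even with one PQ bus.*

Every minor-closed class other than the class of all graphs excludes some $K_r$. Theorems 1 and 4 therefore give the following classification.

**Corollary 2.** *Assume NP $\not\subseteq$ BPP. In the linearized model, problem (4) has a randomized polynomial-time constant-factor approximation on a minor-closed class if and only if that class omits some graph.*

## VI. Conclusion

For fixed-angle reactive power flow with an M-matrix Jacobian and bounded $\kappa$, the cost of correcting undervoltages can be approximated independently of network size on every class that excludes a minor. Hard lower limits are met exactly, and the comparison is with the best discrete action in the same model.

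Practical constants remain open. So do extensions to angle coupling, generator reactive limits, and upper limits enforced with a small tolerance.

## Appendix

**Proof of Lemma 1.** We recall the argument of [16]. Each pair $(i,t)$ gives a partial labeling of $X$: the label is $1$ if $a_{ij}\ge t$ and $0$ if $a_{ij}\le t/\lambda$. For a class $\mathcal H$ of such labelings, let $s(\mathcal H)$ count its shattered sets. Initially $s(\mathcal H)\le(|X|+1)^{d(\lambda)}$.

Let $\mathcal H_0,\mathcal H_1$ be the subclasses that give a bank $j$ the labels $0,1$. Then $s(\mathcal H)\ge s(\mathcal H_0)+s(\mathcal H_1)$, because a set shattered by both subclasses is shattered by $\mathcal H$ both with and without $j$.

To complete a given partial labeling, scan $X$ in a fixed order and predict the label whose subclass has larger $s$, breaking ties by a fixed rule. If the given labeling has the opposite label, correct the prediction and pass to that subclass. Each correction at least halves $s$, which stays positive. The completion is thus determined by at most $d(\lambda)\log_2(|X|+1)$ correction positions. Counting them gives the bound. □

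**Proof of Lemma 2.** Each $\ell_i$ is convex and continuously differentiable. Its derivative is at least $-Q_i/\underline V_i^2$ and is $2\alpha_i$-Lipschitz. Hence every Jacobian and every secant matrix of $\Phi_S$ is $M$ plus a nonnegative diagonal matrix, and has inverse between $0$ and $M^{-1}$.

By Hadamard's global inverse theorem, $\Phi_S$ is a bijection. The secant matrices also give the comparison rule
$$
\Phi_S(V)\le\Phi_S(V')\quad\Longrightarrow\quad V\le V'. \tag{7}
$$
If $S\subseteq S'$ and $V(S)>0$, then $\Phi_{S'}(V(S))\le0$, so $V(S)\le V(S')$. Starting from $V(\emptyset)>0$, this proves positivity and monotonicity. It follows that $a^F$ is a sensitivity matrix.

Products of vectors below are entrywise. Put
$$
J=J_F,\qquad w=V(F\cup Z)-V(F),\qquad \mu=C(Z)V(F\cup Z),\qquad u=J^{-1}\mu.
$$
For every $y$, we have $\Phi_F(V(F)+y)=Jy+\psi(y)$ with $0\le\psi(y)\le\alpha y^2$. In particular $Jw+\psi(w)=\mu$. Since $0\le w\le\eta$,
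$$
w\le u\le\eta+\beta\eta^2.
$$
Also $V(F\cup Z)\le V(\Omega)\le\gamma V(F\cup Z)$, so
$$
u_i\le\sum_{j\in Z}a^F_{ij}\le\gamma u_i. \tag{8}
$$
This proves the upper bound in (5).

For $s>0$, the vector $g_s=J^{-1}(\alpha\mathbf 1_{\{u>s\}})$ is at most $\beta$. Thus $\beta u/s-g_s$ is nonnegative on $\{u>s\}$, and its image under $J$ is nonnegative elsewhere. The domination principle gives $g_s\le\beta u/s$. Therefore
$$
J^{-1}(\alpha u^2)=\int_0^{\|u\|_\infty}2s\,g_s\,ds\le2\beta\|u\|_\infty u.
$$

Let $\epsilon=(1+2\beta\eta)^{-2}$, so that $4\epsilon\beta\|u\|_\infty\le1$. The vector $y=\epsilon u-\epsilon^2J^{-1}(\alpha u^2)$ satisfies $\epsilon u/2\le y\le\epsilon u$. Consequently
$$
Jy+\psi(y)\le\epsilon\mu-\epsilon^2\alpha u^2+\alpha y^2\le\mu.
$$
By (7), $w\ge y\ge\epsilon u/2$. Together with (8), this proves the lower bound. □

**The absorbing chain.** The next two proofs use the following Doob transform. Given $X\subseteq\Omega$, put $u_i=\sum_{j\in X}a_{ij}$. Keep the buses with $u_i>0$, and attach an absorbing pendant terminal $j$ to $b(j)$ for each $j\in X$.

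From bus $i$, move to a bus $l\ne i$ with probability $-J_{il}u_l/(J_{ii}u_i)$. Move to an attached terminal $j$ with probability $q_j/(J_{ii}u_i)$. These probabilities sum to one by the equation for $Ju$. Every state can reach a terminal, so absorption is certain.

Let $p_v(j)$ be the probability of absorption at $j$ from state $v$. The equation for column $j$ of $a$ shows that
$$
p_i(j)=a_{ij}/u_i. \tag{9}
$$
The underlying undirected graph has no $K_r$ minor.

Every finite absorbing chain has the following *path property*: for any vector $\omega$ and state $v$, there is a path from $v$ to a terminal along which $\omega\cdot p\ge\omega\cdot p_v$.

To see this, maximize $\omega\cdot p$ over the states reachable from $v$ through states satisfying that inequality. At a nonterminal maximizer, no successor has a larger value. Its value is the average over its successors, so all of them are maximizers. Repeating this argument reaches a terminal.

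**Proof of Lemma 3.** Let $\{j,l\}$ be dominant at bus $i$. Apply the path property to
$$
p(j)-\sum_{j'\in X\setminus\{j,l\}}p(j').
$$
This function is positive at $i$, and $j$ is the only terminal where it is positive. We obtain a path from $i$ to $j$ on which it stays positive. Construct a path to $l$ in the same way, and let $P_{jl}$ be the union.

At every vertex of $P_{jl}$, all largest coordinates of $p$ belong to $\{j,l\}$. Hence disjoint dominant pairs have disjoint sets $P_{jl}$.

Suppose that the graph $H$ of dominant pairs has more than $\Delta|X|$ edges. It then has a $K_{r(r-1)}$ minor. Divide the branch sets into $r$ groups of $r-1$. For each pair of groups, choose a connecting edge of $H$, using each branch set once. The chosen edges form a matching.

For each group, take the union of $P_e$ over the edges $e$ of $H$ inside that group. These $r$ unions are connected and pairwise disjoint. For a chosen connecting edge $e$, the set $P_e$ meets the two corresponding unions. It avoids all other unions and the sets of all other connecting edges. This gives a $K_r$ minor in the graph of the chain, a contradiction. □

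**Proof of Theorem 2.** Put $K=2\Delta+2$. In a $K$-shattered set of size $K$, every pair is dominant. Since $\binom K2>\Delta K$, Lemma 3 gives $d(K)<K$.

Put $\epsilon=\delta/6$, $s=\lceil(L_0\Delta/\delta)^7\rceil$, and $\theta=s^{-1/3}$. For a sufficiently large absolute $L_0$,
$$
2K\log^2(3s+1)<s/6,\qquad 2s^2e^{-\epsilon^2/(2\theta)}\le\epsilon/2,\qquad \epsilon s^{1/3}>128K\Delta. \tag{10}
$$
Indeed, $K\le s^{1/7}$, $\epsilon\ge s^{-1/7}$, and $\epsilon^2/\theta\ge s^{1/21}$, which give the first two inequalities. The third follows from $\epsilon s^{1/3}\ge(L_0\Delta)^{7/3}/6$. It also implies $2K/s<\theta/2$.

Suppose that a set $X_0$ of size $3s$ is $(1+\delta)$-shattered. We derive a contradiction in four steps.

*Step 1: Remove very large entries.* Fix a witness $(i_T,t_T)$ for each $T\subseteq X_0$. Apply Lemma 1 with ratio $K$ and threshold $Kt_T$. It gives a listed set $A$ with
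$$
\{j\in X_0:a_{i_Tj}\ge Kt_T\}\subseteq A\subseteq T.
$$
By (10), the list has fewer than $e^{s/6}$ members. Some $A$ therefore serves more than $2^{3s}e^{-s/6}$ sets $T$.

Hoeffding's inequality gives $\sum_{l<s}\binom{3s}{l}\le2^{3s}e^{-s/6}$. By the Sauer–Shelah lemma, the sets served by $A$ shatter, in the ordinary sense, some $X\subseteq X_0$ of size $s$. All these sets contain $A$, so $X\cap A=\emptyset$.

Thus each $T\subseteq X$ has a witness $(i,t)$ with $t\le a_{ij}<Kt$ on $T$ and $a_{ij}\le t/(1+\delta)$ on $X\setminus T$.

Use the absorbing chain for $X$. Let $\sigma\in\{-1,1\}^X$ have nonnegative sum, and take the witness of its positive coordinates. By (9), this is a bus $v(\sigma)$ with
$$
\max_jp_{v(\sigma)}(j)\le\frac{2K}{s},\qquad
\sigma\cdot p_{v(\sigma)}\ge\frac{\delta}{2+\delta}\ge2\epsilon. \tag{11}
$$

*Step 2: Define a stopping set.* Let $\Sigma=\{v:\max_jp_v(j)\ge\theta\}$. It contains all terminals and no $v(\sigma)$. We modify the chain so that it enters $\Sigma$ only where equality holds.

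Consider a transition $v\to v'$ with $v\notin\Sigma$ and $\max_jp_{v'}(j)>\theta$. Choose $\lambda\in(0,1)$ so that $(1-\lambda)p_v+\lambda p_{v'}$ has maximum $\theta$. Assign this vector to a new state $z$, which moves to $v'$ with probability $\lambda$ and to $v$ otherwise. Redirect the transition to $z$ and divide its weight by $\lambda$. After treating all such transitions, renormalize the outgoing weights at each state.

Since $(p_z-p_v)/\lambda=p_{v'}-p_v$, the vector $p$ still equals its average over successors. Absorption is still certain, so $p$ remains the absorption distribution. Each new state is adjacent only to the ends of an old edge, so there is still no $K_r$ minor.

Include the new states in $\Sigma$. A walk started outside $\Sigma$ now first enters it at a state with $\max_jp(j)=\theta$, and hence $\|p\|_2^2\le\theta$.

*Step 3: Construct disjoint regions.* Choose $\sigma_1,\dots,\sigma_s$ independently and uniformly among sign vectors with nonnegative sum. Write $v_\nu=v(\sigma_\nu)$. Let $g_\nu(v)$ be the probability that the walk from $v$ has $\sigma_\nu\cdot p\ge\epsilon$ at its first visit to $\Sigma$.

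The process $p$ is a bounded martingale. Optional stopping and (11) give
$$
g_\nu(v_\nu)\ge\epsilon.
$$
For $\nu'\ne\nu$, the vector $\sigma_{\nu'}$ is independent of the walk from $v_\nu$. Conditioning signs to have nonnegative sum at most doubles probabilities. Hoeffding's inequality therefore gives
$$
\mathbb E\,g_{\nu'}(v_\nu)\le2e^{-\epsilon^2/(2\theta)}.
$$
By (10), we can fix the sign vectors so that $\sum_{\nu}\sum_{\nu'\ne\nu}g_{\nu'}(v_\nu)\le\epsilon/2$.

Put
$$
\chi_\nu=g_\nu-\sum_{\nu'\ne\nu}g_{\nu'},\qquad U_\nu=\{v:\chi_\nu(v)>0\}.
$$
The regions $U_\nu$ are pairwise disjoint. Moreover, $\chi_\nu\le1$ and $\chi_\nu(v_\nu)\ge\epsilon/2$.

Stop the walk from $v_\nu$ when it leaves $U_\nu$ or enters $\Sigma$. Up to this time $\chi_\nu$ is a martingale, and it is nonpositive outside $U_\nu$. Hence
$$
\Pr(\text{the walk stays in }U_\nu\text{ up to and including its first visit to }\Sigma)\ge\epsilon/2. \tag{12}
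$$

*Step 4: Find a dense minor.* Independently of the walks, form $X'\subseteq X$ by keeping each bank independently with probability $\theta/4$. For $j\in X'$, define the *cell*
$$
W_j=\Big\{v:p_v(j)-\sum_{l\in X'\setminus\{j\}}p_v(l)>\theta/2\Big\}.
$$
The cells are disjoint. Each is connected, because the path property joins every point of $W_j$ to terminal $j$ within $W_j$. By (11), no cell contains any $v_\nu$.

Fix $v\in\Sigma$ and choose $j$ with $p_v(j)\ge\theta$. Given $j\in X'$, the subtracted sum has mean at most $\theta/4$. It is therefore less than $\theta/2$ with probability at least $1/2$. Thus $v$ lies in a cell with probability at least $\theta/8$.

Let $Y_\nu$ be the connected component of $v_\nu$ in $U_\nu\setminus\bigcup_jW_j$, and let $D_\nu$ count the cells adjacent to it. Suppose that the event in (12) occurs and the stopping state lies in a cell. Then the first cell visited is adjacent to $Y_\nu$. Averaged over $X'$, the walk therefore visits an adjacent cell with probability at least $\epsilon\theta/16$.

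For fixed $X'$, on the other hand, optional stopping bounds the probability of visiting $W_j$ by
$$
\frac{p_{v_\nu}(j)}{\theta/2}\le\frac{4K}{s\theta}.
$$
It follows from (10) that
$$
\mathbb E D_\nu\ge\frac{\epsilon s\theta^2}{64K}=\frac{\epsilon s^{1/3}}{64K}>2\Delta.
$$

Choose $X'$ with $\sum_\nu D_\nu>2\Delta s$. Contract the disjoint connected sets $Y_\nu$ and $W_j$, and delete the other vertices. The resulting simple graph has at most $2s$ vertices and more than $2\Delta s$ edges. It has no $K_r$ minor, contradicting the choice of $\Delta$. Hence $d(1+\delta)<3s$. □

**Proof of Theorem 3.** Consider one round with parameters $k,\delta,Y$, and condition on all earlier rounds.

*Step 1: Bound the number of later neighbors.* Fix $N\ge\sqrt k$ and $U\subseteq Y$. Sample each bank of $U$ independently with probability $p=1/(2N^2)$.

Take an edge $\{j,l\}$ of $H_N[U]$, witnessed by $(i,\tau)$. Given that both ends are sampled, the sum of $\min(a_{ij'}/\tau,1)$ over the other sampled banks has mean at most $1/2$. With probability at least $1/2$ it is less than one, and then $\{j,l\}$ is dominant in the sample. Lemma 3 gives
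$$
|E(H_N[U])|\,p^2/2\le\Delta p|U|.
$$
Every induced subgraph of $H_N$ thus has average degree at most $8\Delta N^2$. Each bank has at most $8\Delta N^2$ later neighbors in the $N$-order.

*Step 2: Bound the probability of forcing.* Fix $j\in Y$ and $N\ge\sqrt k$. Let $Y_j$ consist of $j$ and its later neighbors. For large $L_2$, we have $|Y_j|+1\le N^3$ and $L_1\Delta\le k^{1/40}$. Theorem 2 gives
$$
d(1+\delta)\le k^{7/20}\le N^{7/10}.
$$
Before the coins are tossed, fix the list of Lemma 1 for $Y_j$ and ratio $1+\delta$. It has at most $\exp(18N^{7/10}\log^2N)$ members.

Suppose that an $N$-shallow pair $(i,\tau)$ forces $j$. Fewer than $N/k\le\delta N$ members of $R(i,\tau)$ precede $j$, and all the others lie in $Y_j$. Some listed set $A$ therefore satisfies
$$
|A|\ge(1-\delta)N,\qquad A\subseteq R^+(i,\tau).
$$
The number of heads in $A$ is less than $(\frac12-\delta)N\le(1-\delta)|A|/2$. For a fixed such $A$, Hoeffding's inequality bounds this probability by
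$$
e^{-\delta^2|A|/2}\le e^{-N^{9/10}/4}.
$$
Summing over the lists and over $N$ gives
$$
\Pr(j\text{ is forced})\le\sum_{N\ge\sqrt k}\exp\big(18N^{7/10}\log^2N-N^{9/10}/4\big)\le k^{-2},
$$
provided that $L_2$ is large enough.

The round therefore multiplies each expected weight by at most $1+1/k$. The values of $k$ are distinct powers of two exceeding $k_0$, so the product of these factors is at most two. Initial rounding costs another factor of two. Every final positive weight is at least $1/k_0$, which proves $\Pr(j\in Z)\le4k_0x_j$.

*Step 3: Preserve coverage.* Write $y,y'$ for the weights before and after the round. Every $N$-shallow pair with $N\ge\sqrt k$ satisfies
$$
\sum_{j\in R^+(i,\tau)}y'_j\ge(1-2\delta)N/k. \tag{13}
$$
Either its heads supply this weight, or its forced banks do.

Fix $i$ and $t>0$. Put $z_j=\min(a_{ij}/t,1)$ and $\Gamma=\sum_{j\in X}y_jz_j$, and suppose that $\Gamma\ge1$. For $s\in(0,1]$, let
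$$
N(s)=|\{j\in Y:z_j\ge s\}|.
$$
If $N(s)\ge\sqrt{k\Gamma/s}$, let $\tau\ge st$ be the smallest $a_{ij}$ in this set. Then $N(s)\ge\sqrt k$, and
$$
\sum_{j\in Y}\min(a_{ij}/\tau,1)\le\frac1s\sum_{j\in Y}z_j\le\frac{k\Gamma}{s}\le N(s)^2.
$$
Thus $(i,\tau)$ is $N(s)$-shallow. Every $j\in R^+(i,\tau)$ has $(1+\delta)z_j\ge s$, so (13) gives
$$
\sum_{j\in Y:\ (1+\delta)z_j\ge s}y'_j\ge\frac{1-2\delta}{k}\Big(N(s)-\sqrt{k\Gamma/s}\Big).
$$
This inequality also holds for all other $s\in(0,1]$, because its right side is then negative. Integrating over $s$ yields
$$
(1+\delta)\sum_{j\in Y}y'_jz_j\ge(1-2\delta)\Big(\sum_{j\in Y}y_jz_j-2\sqrt{\Gamma/k}\Big).
$$
Weights outside $Y$ do not change. Since $(1-2\delta)/(1+\delta)\ge1-3\delta$ and $\sqrt{\Gamma/k}\le\delta\Gamma$, we obtain
$$
\sum_{j\in X}y'_jz_j\ge(1-5\delta)\Gamma.
$$

For large $L_2$, the sum of $5k^{-1/40}$ over all rounds is at most $1/2$. If initially $\Gamma\ge2$, induction shows that $\Gamma\ge1$ throughout. Final weights are at most one, so $\sum_{j\in Z}z_j\ge1$. This proves (6). □

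**Proof of Theorem 1.** The candidate $\Omega$ has finite cost, so the output always meets the hard limits. If $\emptyset$ is optimal, the output is optimal. Otherwise, let $S^*$ be optimal and consider a budget $T\in[\mathrm{OPT},2\,\mathrm{OPT}]$ used by the algorithm.

Fix any $F$ and a requirement $\rho$ met by $S^*$ with $e^F_\rho>0$. Monotonicity and (5) give
$$
\sum_{j\in S^*\setminus F}a^F_{i(\rho),j}\ge e^F_\rho.
$$
Hence $\operatorname{cov}^F_\rho(x)\ge1$ whenever $x\ge\mathbf 1_{S^*}$. Every point in the box $\mathbf 1_{S^*}+[\zeta,2\zeta]^\Omega$ therefore satisfies
$$
\phi_F(x)\le\mathrm{OPT}+c_{\min}\le2T\qquad\text{for all }F.
$$
No cut removes a point of this box, whose volume is $\zeta^m$. The ellipsoid method [20] must accept some $x$ within $O(m^2\log(m/\zeta))$ steps.

Let $F=F(x)$. The weights passed to Algorithm 1 are less than $1/k_0$. Requirements already met by $F$ remain met. If $\operatorname{cov}^F_\rho(x)\ge1/2$, then
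$$
\sum_{j\notin F}4\kappa x_j\min\big(a^F_{i(\rho),j},\kappa e^F_\rho\big)\ge2\kappa e^F_\rho.
$$
By (6) and (5), the set $F\cup Z$ meets requirement $\rho$.

If $\operatorname{cov}^F_\rho(x)<1/2$, its term in $\phi_F(x)$ exceeds $\min(\pi_\rho,5T)/2$. That term is at most $2T$, so $\pi_\rho<4T$. Thus $\pi_\rho$ is at most twice the term. Altogether,
$$
\mathbb E f(F\cup Z)\le16\kappa k_0\,\phi_F(x)\le64\kappa k_0\,\mathrm{OPT}.
$$
Since $k_0=r^{O(1)}$, this is the claimed ratio.

Each ellipsoid step needs at most one power flow solution and one matrix inversion. Algorithm 1 has $O(\log(1/\zeta))$ rounds, each examining at most $nm$ pairs. The lists of Lemma 1 are never computed. For rational linearized data, the finite-precision ellipsoid method [20] gives polynomial bit complexity. □

**Proof of Corollary 1.** (a) Let $f$ include the new penalties. Replace $h_i(v)$ by infinity when it exceeds $f(\Omega)$, and by zero when it is at most $c_{\min}/n$. Otherwise replace it by the largest number $2^sc_{\min}/n$, with $s$ an integer, that is strictly below it.

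The resulting objective $\tilde f$ has form (4), with $O(1+\log(nf(\Omega)/c_{\min}))$ new requirements per bus. It satisfies $\min\tilde f\le\min f$ and $f\le2\tilde f+c_{\min}$. Apply Theorem 1 and compare the result with $\emptyset$. Either $\emptyset$ is optimal, or $c_{\min}\le\min f$. Both cases give the claim.

(b) Let $g(S)$ be the total overvoltage penalty. Then $g(\emptyset)\le g(S)\le g(\emptyset)+\xi c(S)$. Hence $(f+g)(S)\le(1+\xi)f(S)+g(\emptyset)$, while $\min(f+g)\ge\min f+g(\emptyset)$. □

**Proof of Theorem 4.** (a) Set cover is NP-hard to approximate within some constant multiple of the logarithm of the instance size [21]. Represent each set and each element by a complete binary tree. Give all trees the same logarithmic depth $d$, large enough to provide a separate leaf for every incidence. For each incidence, join the two corresponding leaves.

The graph has polynomial size and maximum degree three. An element root is within distance $D=2d+1$ of a set root exactly when the set contains the element.

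Place a bank with $c_j=C_j=1$ at every set root. Let $A$ be the adjacency matrix, and put
$$
\Lambda=4^{D+2},\qquad B=\Lambda I-A,\qquad E=B\mathbf 1,\qquad Q=0,\qquad \underline V=\mathbf 1.
$$
Assumption 1 holds, with $\beta=0$ and $\gamma\le2$. Identifying banks with their buses, we have
$$
V(S)-\mathbf 1=\sum_{l\ge0}\Lambda^{-l-1}(A+C(S))^l\mathbf 1_S.
$$
At a bus within distance $D$ of $S$, this is at least $\Lambda^{-D-1}$. At any other bus, it is at most
$$
\sum_{l>D}4^l\Lambda^{-l-1}\le\Lambda^{-D-1}/2.
$$
Impose the hard limit $1+\Lambda^{-D-1}$ at every element root. The feasible actions are then exactly the set covers. The data have polynomial encoding length. For the linearized model, omit $C(S)$ from the series; the same estimates hold.

(b) Give one bus banks whose susceptances are the positive integers of a Subset Sum instance. Take $Q=0$ and $E=B>\sum_jC_j$. The voltage $B/(B-C(S))$ and its linearization $1+C(S)/B$ are both strictly increasing in $C(S)$. A lower and an upper limit can therefore force $C(S)$ to equal the target. □
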